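# The Price of Determinism in Dense and Diverse Goal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank–Wolfe methods for Multi Goal RL spread probability over goals by mixing deterministic policies. Their $O(1/K)$ guarantee certifies diversity over $N$ goals only once the mixture has about $N$ members. We study how many members are needed in a finite discounted MDP with arbitrary stochastic transitions and effective horizon $H=1/(1-\gamma)$.

For every policy mixture, some $K$ stationary deterministic policies match its collision probability over all states within a factor $1+(H-1)^2/K$. This factor does not depend on the number of states, and it is exactly optimal for every $K$ and $\gamma$. The policies come from a simple rule: keep the last action taken at each state.

We then remove the horizon from the error when no non-absorbing state has discounted probability above $\delta$ at any single time under the policy being matched. One deterministic policy with a clock and $O(\log(H/\delta))$ memory values loses $O(\delta)$ in the goal coverage objective and approximates the probability of every goal. If every transition into a non-absorbing state has probability at most $1-\eta$, the clock alone suffices, with loss at most $\delta/(2\eta)$.

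## 1 Introduction

In molecule generation, design verification and manipulation, many outcomes are acceptable, and an agent should reach many of them. Singh, Saket and Raghuveer (2025) formalize this as Multi Goal RL. For a policy mixture $\bar\pi$ with discounted marginal state distribution $d[\bar\pi]$ and a goal set $S^+$, they maximize

$$Z(\bar\pi)=\sum_{s\in S^+}\Big(d[\bar\pi](s)-\tfrac12 d[\bar\pi](s)^2\Big).$$

Their algorithm, DDGC, mixes $K$ greedy policies and has optimality gap $O(1/K)$, apart from estimation errors.

A distribution spread over $N$ goals has a quadratic term of order $1/N$. A gap of $1/K$ therefore certifies comparable diversity only when $K$ is of order $N$, which is too large for goal sets that cannot be enumerated. Yet the environment has randomness of its own, in its start states and transitions. We ask how far this randomness can replace that of the agent.

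The difficulty is that a deterministic policy treats alike all episodes that reach the same state. Probability mass that has merged tends to stay merged, and cycles can amplify a single choice many times.

**Our Contributions.** All results concern finite MDPs, and no error bound depends on the number of states or actions.

1. **The exact price for stationary policies.** We decompose any marginal $d$ into marginals of stationary deterministic policies, with total variance at most $(H-1)^2\|d\|_2^2$. The norm includes non-goal states. If $\|d\|_2^2=O(1/N)$, then $K$ policies lose only $O(H^2/(KN))$ in $Z$. The constant $(H-1)^2$ is optimal (Theorem 3.3 and Proposition 4.1).
2. **A horizon-free bound under noise.** Suppose that the states where the given policy randomizes have discounted probability at most $\delta$ at each time, and are entered only by transitions of probability at most $1-\eta$. Then one time-dependent deterministic policy loses at most $\delta/(2\eta)$ (Theorem 3.4).
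3. **A horizon-free bound for arbitrary dynamics.** If the bound $\delta$ holds at all non-absorbing states, then $O(\log(H/\delta))$ memory values replace the noise assumption (Theorem 3.5).

The last two results also control every individual goal.

### 1.1 Prior Works

**Policy Mixtures.** Hazan et al. (2019) and Singh et al. (2025) build mixtures by Frank–Wolfe (Jaggi, 2013). That method and Maurey's sampling argument (Pisier, 1981) give additive error $O(1/K)$. We use the same sampling step. What is new is a decomposition whose variance scales with $\|d\|_2^2$. Feinberg and Rothblum (2012) give exact decompositions, whose size grows with the number of randomized choices.

**Purification.** Feinberg and Piunovskiy (2019) show that deterministic policies reproduce finitely many criteria exactly in atomless discounted MDPs. Finite MDPs have atoms. Our bounds quantify their effect, for all states at once.

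**Confluent Flows.** Chen et al. (2007) show that a flow to $k$ sinks with node congestion one can be rerouted along one outgoing arc per node, with congestion at most $1+\ln k$. This corresponds to deterministic transitions. Donovan et al. (2007) obtain constant congestion with two arcs per node. In an MDP, the environment splits the flow in proportions that the policy cannot change.

**Random Spanning Trees.** We use the last-exit tree of Anantharam and Tsoucas (1989) and the standard formula for loop-erased walks (Lawler and Limic, 2010). Lemma 3.2 adapts the Markov property behind the algorithm of Wilson (1996) to trees whose actions are kept and whose transitions are discarded.

**Variance Telescoping.** Sums of one-step variances telescope, as used in RL by Azar et al. (2013) and in load balancing by Sauerwald and Sun (2012). The proof of Theorem 3.5 is close in spirit to the latter. In Theorem 3.4 the value functions themselves depend on the rounding, which calls for a different potential.

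**Other Related Works.** Mutti et al. (2022) and Rohwedder and Zenklusen (2026) study objectives evaluated on a single trajectory. We study the marginal across episodes.

## 2 Preliminaries

**MDP.** The sets $S$ and $A$ are finite, $P$ is the transition kernel, $\rho_0$ is the start distribution, and $0<\gamma<1$. A state is *absorbing* if every action returns to it surely. For any policy, possibly history-dependent,

$$d[\pi](s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi].$$

For $r:S\to[0,1]$, put $J_r(\pi)=\sum_s d[\pi](s)r(s)$. The letter $C$ denotes absolute constants.

**Episodes.** After each action, the episode stops with probability $1-\gamma$. If it stops after $a_T$, it has *visited* $s_0,\dots,s_T$. Its *final state* is $s_T$, and its *outcome* is a further draw from $P(\cdot\mid s_T,a_T)$. The final state has law $d[\pi]$. The law $q[\pi]$ of the outcome satisfies

$$d[\pi]=(1-\gamma)\rho_0+\gamma\,q[\pi].\tag{1}$$

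**Reference Policy.** Fix a mixture $\bar\pi$, for example a maximizer of $Z$, and write $d=d[\bar\pi]$. Normalizing its state-action occupancies gives a stationary randomized policy $\sigma$ with $d[\sigma]=d$ (Puterman, 1994, Section 6.9). We discard states with $d(s)=0$ and actions that $\sigma$ never takes. We let $\sigma$ be deterministic at absorbing states.

Let $R$ be the set of states where $\sigma$ randomizes, and put

$$x_t(s)=\gamma^t\Pr[s_t=s\mid\sigma].$$

**Meeting Probability.** Let $\kappa$ be the probability that two independent $\sigma$-episodes visit a common state of $R$, possibly at different times. An episode visits $s$ with probability at most $\sum_t x_t(s)=Hd(s)$. Hence

$$\kappa\le H^2\sum_{s\in R}d(s)^2.\tag{2}$$

### 2.1 Optimization Objective

Our algorithms draw a deterministic policy at random, once, before deployment. The next lemma turns properties of this draw into coverage guarantees.

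**Lemma 2.1** (proved in Supplementary A). *Let $\pi$ be a random policy with $\mathbb E\,d[\pi]=d$, and let $v=\mathbb E\|d[\pi]-d\|_2^2$.*

1. *The uniform mixture $\bar\pi_K$ of $K$ independent copies satisfies*
$$\mathbb E\|d[\bar\pi_K]\|_2^2=\|d\|_2^2+\frac vK,\qquad \mathbb E\,Z(\bar\pi_K)\ge Z(\bar\pi)-\frac v{2K}.$$
2. *Let $0<\delta\le1/2$ and $\Delta\ge\delta$. Suppose that for all $r:S\to[0,1]$ and $|\lambda|\le1/(12\Delta)$,*
$$\mathbb E\,e^{\lambda(J_r(\pi)-J_r(\sigma))}\le e^{4\lambda^2\Delta J_r(\sigma)}.\tag{3}$$
*Then with probability at least $1-\delta$, every state satisfies*
$$|d[\pi](s)-d(s)|\le C\Big(\sqrt{d(s)\,\Delta\ln(1/\delta)}+\Delta\ln(1/\delta)\Big).\tag{4}$$

Under (4), every goal with probability well above $\Delta\ln(1/\delta)$ keeps that probability up to a small relative error.

## 3 Algorithms

### 3.1 Stationary Policies

Drawing one action from $\sigma$ independently at each state is biased when there are cycles. Suppose that at the start state $\sigma$ chooses evenly between staying and moving to an absorbing state. The start state then has marginal at most $2/H$. After independent rounding, its expected marginal exceeds $1/2$.

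Keeping the last action removes this bias.

> **Algorithm 1: Last-Action Rounding**
>
> **Input:** independent episodes of $\sigma$.
>
> 1. Read the next episode.
> 2. For each visited state $s$ that has no action yet, let $\pi(s)$ be the last action taken at $s$ in this episode.
> 3. Repeat until every state has an action, and return $\pi$.

**Lemma 3.1** (proved in Supplementary B). *Algorithm 1 returns $\pi$ with probability*

$$\nu(\pi)=\frac{\det(I-\gamma P_\pi)}{\det(I-\gamma P_\sigma)}\prod_{s}\sigma(\pi(s)\mid s),$$

*where $P_\pi$ is the state transition matrix of $\pi$.*

When $P$ and $\sigma$ are known, $\nu$ can also be sampled with polynomially many arithmetic operations. Let $\sigma'$ be $\sigma$ with its choice at $s$ fixed to $a$. Since the determinant is linear in each row,

$$\Pr[\pi(s)=a]=\sigma(a\mid s)\frac{\det(I-\gamma P_{\sigma'})}{\det(I-\gamma P_\sigma)}.$$

The conditional law is the distribution $\nu$ for $\sigma'$, so the states can be fixed one at a time.

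To analyze $\nu$, fix a set $W$ with $R\subseteq W\subseteq S$. Record an episode only at its visits to $W$, listing the state and action each time. End the record with an *exit symbol* that gives the final state and the outcome.

For $B\subseteq W$, stop the record at its first state in $B$, or at the exit symbol. Then erase loops: keep the first state, skip to its last occurrence, keep the action and symbol that follow, and continue. Call the result the *$B$-path* $\omega$. Let $V(\omega)$ be its set of states, excluding its last symbol.

**Lemma 3.2** (proved in Supplementary B). *There are distributions $\nu_B$ on action assignments to $W\setminus B$, with $\nu_\emptyset=\nu$, that have the following property. Draw $\pi\sim\nu_B$, and let $\omega$ be the $B$-path of a $\pi$-episode. Then:*

1. *$\omega$ has the law of the $B$-path of a $\sigma$-episode.*
2. *Given $\omega$, the actions of $\pi$ outside $B\cup V(\omega)$ have law $\nu_{B\cup V(\omega)}$.*

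Thus two episodes of the same sampled policy have the loop-erased paths of independent $\sigma$-episodes, until the second meets the path of the first.

**Theorem 3.3** (proved in Supplementary C). *In every finite discounted MDP, the policy $\pi\sim\nu$ satisfies $\mathbb E\,d[\pi]=d$ and*

$$\mathbb E\|d[\pi]-d\|_2^2\le\gamma^2\kappa\le(H-1)^2\|d\|_2^2.$$

*Consequently, the uniform mixture of $K$ samples satisfies*

$$\mathbb E\|d[\bar\pi_K]\|_2^2\le\Big(1+\frac{(H-1)^2}{K}\Big)\|d\|_2^2,\qquad \mathbb E\,Z(\bar\pi_K)\ge Z(\bar\pi)-\frac{\gamma^2\kappa}{2K}.$$

*Moreover, $\operatorname{Var}J_r(\pi)\le\gamma^2\kappa$ for every $r:S\to[0,1]$. With $\epsilon=\|d\|_\infty$,*

$$\mathbb E\|d[\pi]\|_\infty\le 7H^2\lceil\ln(e/\epsilon)\rceil^2\,\epsilon.$$

### 3.2 Policies with a Clock

Over a long horizon, two episodes may almost always meet, and then $\kappa$ is close to one. Noisy transitions can separate them again. The next theorem shows that this removes the horizon from the error, with no assumption on mixing time.

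> **Algorithm 2: Clocked Rounding**
>
> Draw $\pi_t(s)\sim\sigma(\cdot\mid s)$ independently for all $t$ and $s$. Return the deterministic policy $\pi=(\pi_t)_{t\ge0}$.

**Theorem 3.4** (proved in Supplementary D). *Let $0<\delta\le1/2$ and $0<\eta\le1$. Suppose that every $s\in R$ satisfies*

$$x_t(s)\le\delta\ \text{ for all }t,\qquad \gamma P(s\mid u,a)\le1-\eta\ \text{ for all }u,a.$$

*Then Algorithm 2 gives $\mathbb E\,d[\pi]=d$ and*

$$\mathbb E\|d[\pi]-d\|_2^2\le\frac\delta\eta,\qquad \mathbb E\,Z(\pi)\ge Z(\bar\pi)-\frac{\delta}{2\eta}.$$

*With $\Delta=\delta/\eta$, inequality (3) holds, and so (4) holds with probability at least $1-\delta$.*

For example, suppose that all start probabilities of non-absorbing states, and all transition probabilities into them, are at most $\delta$. The assumptions then hold with $\eta=1/2$ for every $\bar\pi$ and every $\gamma$.

### 3.3 Policies with a Small Memory

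Without noise, memory can keep merged mass apart. A *controller with $M$ memory values* chooses its action deterministically from the time, the state and a value $m\in\{1,\dots,M\}$. It updates $m$ deterministically from these and the next state.

Call a triple $(t,s,m)$ a *lane*. Its *mass* is the probability that the episode is running at time $t$, in state $s$, with memory $m$. Absorbing states need no lanes.

> **Algorithm 3: Lane Rounding**
>
> **Input:** $P$, $\rho_0$, $\sigma$, $\delta$. Set $L=\lceil H\ln(1/\delta)\rceil$ and $M=\lceil 9+8\ln(2L/\delta^2)\rceil$.
>
> **Initialize:** one lane of mass $\rho_0(s)$ at each non-absorbing state $s$.
>
> For $t=0,\dots,L-1$:
>
> 1. If some state has more than $M$ lanes, return an arbitrary stationary deterministic policy.
> 2. For each lane at each state $s$, independently draw an action $a\sim\sigma(\cdot\mid s)$.
> 3. A lane of mass $y$ sends a piece of mass $y\gamma P(s'\mid s,a)$ to each state $s'$.
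> 4. At each non-absorbing $s'$, merge two pieces whenever their total mass is at most $\delta$, until no such pair remains. The resulting pieces are the lanes at time $t+1$.
>
> Return the controller that plays each lane's action and moves to the lane containing its piece. From time $L$ on, it plays a fixed action at each state.

**Theorem 3.5** (proved in Supplementary E). *Let $0<\delta\le1/2$, and suppose that $x_t(s)\le\delta$ for all $t$ and all non-absorbing $s$. For arbitrary transitions, Algorithm 3 returns a deterministic controller with $O(\log(H/\delta))$ memory values and*

$$\mathbb E\,Z(\pi)\ge Z(\bar\pi)-7\delta.$$

*With probability at least $1-2\delta$, it satisfies (4) with $\Delta=\delta$.*

## 4 Controlled Synthetic MDPs

**Disjoint Stars.** Start uniformly at one of $m$ roots. Each root has $n$ actions, which lead to $n$ absorbing goals of its own. Let $\bar\pi=\sigma$ choose uniformly at the roots. Then $\kappa=1/m$ and

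$$\|d\|_2^2=\frac{(1-\gamma)^2+\gamma^2/n}{m}.$$

**Proposition 4.1.** *In this MDP, every mixture $\bar\mu$ of $K$ deterministic policies, with any weights and any memory, satisfies*

$$\|d[\bar\mu]\|_2^2\ge\frac{(1-\gamma)^2+\gamma^2/K}{m},\qquad Z(\bar\pi)-Z(\bar\mu)\ge\frac{\gamma^2}{2m}\Big(\frac1K-\frac1n\Big).$$

*Proof.* Every policy gives each root mass $(1-\gamma)/m$, and gives that root's goals total mass $\gamma/m$. The mixture reaches at most $K$ of these goals. By Cauchy–Schwarz, their squared masses sum to at least $\gamma^2/(m^2K)$. Sum over the roots. ∎

Letting $n\to\infty$ matches both bounds on $\bar\pi_K$ in Theorem 3.3, including their constants. In particular, for every $\gamma$ and $K$,

$$\sup_{\text{MDP},\,\bar\pi}\ \min_{\bar\mu}\ \frac{\|d[\bar\mu]\|_2^2}{\|d[\bar\pi]\|_2^2}=1+\frac{(H-1)^2}{K},$$

where $\bar\mu$ ranges over mixtures of $K$ stationary deterministic policies. The example also shows that non-goal states must enter the norm: on goals alone, the ratio is at least $n/K$.

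For $m\ge2$, Theorems 3.4 and 3.5 apply with $\delta=1/m$ and $\eta=1$. Their loss in $Z$ therefore has the optimal order in $\delta$ when $\gamma\ge1/2$.

**Shared Goals.** Now start uniformly at one of $N$ roots, and let action $i$ lead from every root to the same absorbing goal $i$, for $i=1,\dots,N$. Suppose that DDGC solves each RL problem exactly and breaks ties by a fixed order of actions. Each new policy then reaches a single goal, so the gap after $K$ iterations is at least $\frac{\gamma^2}{2}(1/K-1/N)$.

The uniform policy is optimal here and has $\kappa=1/N$. Applying Algorithm 1 to it gives expected gap at most $\gamma^2/(2KN)$.

## 5 Conclusion

When a marginal is dispersed over all states, the mixture size needed to match its diversity depends on the horizon and not on the number of goals. With a clock, and either noise or a small memory, one deterministic policy has an error that does not grow with the horizon at fixed $\delta$ and $\eta$.

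These results compress a given policy. They do not reduce the number of samples or RL calls needed to learn it. We also do not settle whether Theorem 3.5 holds without memory, up to logarithmic factors, for arbitrary transitions. A positive answer would be a full stochastic analogue of the confluent flow theorem.

# Supplementary Materials

## A Proof of Lemma 2.1

**Part 1.** The coordinate $d[\bar\pi_K](s)$ has mean $d(s)$ and variance $\operatorname{Var}(d[\pi](s))/K$. Summing second moments over $S$ gives the first claim. Summing over $S^+$ gives the second.

**Part 2.** Write $J=J_r(\sigma)$. For $z>0$, apply Markov's inequality to (3) with

$$|\lambda|=\min\Big\{\sqrt{z/(4\Delta J)},\ 1/(12\Delta)\Big\}.$$

This gives

$$\Pr\Big[|J_r(\pi)-J|>4\sqrt{\Delta Jz}+24\Delta z\Big]\le2e^{-z}.\tag{5}$$

Put each state with $d(s)\ge\delta$ in a group of its own. Partition the other states into groups of mass at most $2\delta$, all but one of which have mass at least $\delta$. There are at most $1/\delta+1\le2/\delta$ groups.

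Apply (5) to the indicator of each group, with $z=\ln(4/\delta^2)$. The total failure probability is at most $\delta$. This proves (4) for states with $d(s)\ge\delta$. For any other state, both $d(s)$ and $d[\pi](s)$ are at most

$$2\delta+4\sqrt{2\Delta\delta z}+24\Delta z=O(\Delta\ln(1/\delta)).\qquad∎$$

## B Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** We use two classical facts.

- *Last-exit trees* (Anantharam and Tsoucas, 1989). Let $(X_t)_{t\le0}$ be a stationary irreducible finite Markov chain. Join each node other than $X_0$ to the node that followed its last visit. The result is a spanning tree directed towards $X_0$. Its probability is proportional to the product of its transition probabilities.
- *Directed matrix-tree theorem.* The sum of these products over trees with a given root is the determinant of the identity minus the transition matrix, with the root's row and column deleted.

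Form a chain whose nodes are the states, the pairs $(s,a)$ with $\sigma(a\mid s)>0$, and a node $\dagger$. From $s$ it moves to $(s,a)$ with probability $\sigma(a\mid s)$. From $(s,a)$ it moves to $\dagger$ with probability $1-\gamma$, and to $s'$ with probability $\gamma P(s'\mid s,a)$. From $\dagger$ it moves according to $\rho_0$.

This chain is irreducible, and its excursions from $\dagger$ are independent episodes. Condition on $X_0=\dagger$ and number the episodes backwards in time. Algorithm 1 then sets $\pi(s)=a$ exactly when the last-exit tree contains $s\to(s,a)$.

Sum the weights of the trees that give a fixed $\pi$. The edges out of states contribute $\prod_s\sigma(\pi(s)\mid s)$. Each unchosen pair is a leaf, and the weights of its possible outgoing edges sum to one. The edges out of the chosen pairs form a tree on $S\cup\{\dagger\}$ rooted at $\dagger$, so they contribute $\det(I-\gamma P_\pi)$.

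By linearity of the determinant in each row, the sum over all $\pi$ is $\det(I-\gamma P_\sigma)$. ∎

**Proof of Lemma 3.2.** All policies in this proof agree with $\sigma$ outside $W$, where $\sigma$ is deterministic. Let $\hat\rho$ be the law of the first symbol of the record, and let $\hat P(\cdot\mid s,a)$ be the law of the symbol after $(s,a)$. Neither depends on the policy on $W$.

For a stationary policy $\tau$, let $D_\tau(B)$ be the determinant of $I-\hat P_\tau$ restricted to $W\setminus B$. An empty determinant equals one. Each $D_\tau(B)$ is positive, because the rows of $\hat P_\tau$ on $W$ sum to at most $\gamma$. Define

$$\nu_B(\pi)=\frac{D_\pi(B)}{D_\sigma(B)}\prod_{s\in W\setminus B}\sigma(\pi(s)\mid s).$$

These numbers sum to one, by linearity in each row. By the Schur complement formula, $\det(I-\gamma P_\tau)$ equals $D_\tau(\emptyset)$ times a factor that depends only on the policy outside $W$. Hence $\nu_\emptyset=\nu$.

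Consider a possible $B$-path $\omega=(s_0,a_0,\dots,s_{j-1},a_{j-1},s_j)$. Here $j\ge0$, and $s_j$ is an exit symbol or a state of $B$. Put $B_i=B\cup\{s_0,\dots,s_{i-1}\}$.

A stopped record reduces to $\omega$ exactly when it starts at $s_0$ and, for each $i<j$, makes a closed walk at $s_i$ that avoids $B_i$, followed by the step $(a_i,s_{i+1})$. The total weight of these closed walks is the $(s_i,s_i)$ entry of the inverse of $I-\hat P_\tau$ restricted to $W\setminus B_i$. By Cramer's rule, it equals $D_\tau(B_{i+1})/D_\tau(B_i)$. The product telescopes:

$$\Pr[\omega\mid\tau]=\hat\rho(s_0)\,\frac{D_\tau(B_j)}{D_\tau(B)}\prod_{i<j}\tau(a_i\mid s_i)\,\hat P(s_{i+1}\mid s_i,a_i).$$

Apply this formula with $\tau=\pi$ and with $\tau=\sigma$. The factor $D_\pi(B)$ cancels, leaving

$$\nu_B(\pi)\Pr[\omega\mid\pi]=\Pr[\omega\mid\sigma]\;\nu_{B_j}\big(\pi|_{W\setminus B_j}\big)\prod_{i<j}\mathbb I\{\pi(s_i)=a_i\}.$$

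Summing over $\pi$ proves the first claim. Dividing by $\Pr[\omega\mid\sigma]$ proves the second. ∎

## C Proof of Theorem 3.3

**Mean.** The $\emptyset$-path of an episode determines its final state. Lemma 3.2 therefore gives $\mathbb E\,d[\pi]=d$. By (1), also $\mathbb E\,q[\pi]=q[\sigma]$.

**Variance.** Take $W=R$. Given $\pi$, run two independent episodes, with outcomes $o_1$ and $o_2$. Let $\omega_1$ be the $\emptyset$-path of the first, and let $\omega_2$ be the $V(\omega_1)$-path of the second.

Given $\omega_1$ and $\pi$, the law of $\omega_2$ depends only on the actions outside $V(\omega_1)$. Two applications of Lemma 3.2 show that $(\omega_1,\omega_2)$ has the same law as for two independent $\sigma$-episodes.

In particular, $\omega_2$ ends in $V(\omega_1)$ with probability at most $\kappa$. Otherwise both paths end in exit symbols, which determine both outcomes. So for every $\phi:S\times S\to[0,1]$,

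$$\mathbb E\,\phi(o_1,o_2)\le\sum_{s,s'}q[\sigma](s)\,q[\sigma](s')\,\phi(s,s')+\kappa.$$

Taking $\phi(s,s')=\mathbb I\{s=s'\}$ gives $\mathbb E\|q[\pi]-q[\sigma]\|_2^2\le\kappa$. Taking $\phi(s,s')=r(s)r(s')$ gives $\operatorname{Var}\big(\sum_s q[\pi](s)r(s)\big)\le\kappa$.

By (1), passing from $q$ to $d$ multiplies both bounds by $\gamma^2$. Inequality (2) and the identity $\gamma H=H-1$ give $\gamma^2\kappa\le(H-1)^2\|d\|_2^2$. The claims about $\bar\pi_K$ follow from Lemma 2.1.

**Largest Coordinate.** Take $W=S$, $k=\lceil\ln(e/\epsilon)\rceil$ and $\ell=\lceil Hk\rceil$. Call an episode *short* if it takes at most $\ell$ actions. Let $y_\pi(s)$ be the probability that a $\pi$-episode is short and has final state $s$. Then

$$d[\pi](s)\le y_\pi(s)+\gamma^\ell\le y_\pi(s)+\epsilon.$$

Given $\pi$, run $k$ independent episodes. Put $B_0=\emptyset$. Let $\omega_i$ be the $B_{i-1}$-path of episode $i$, and put $B_i=B_{i-1}\cup V(\omega_i)$.

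Suppose that all $k$ episodes are short and share their final state. That state lies in $B_1$. Hence, for each $i\ge2$, the path $\omega_i$ ends in $B_{i-1}$, and $|B_{i-1}|\le(i-1)\ell$.

By Lemma 3.2 and induction, $\omega_i$ has its $\sigma$-law given the earlier paths. It therefore ends in $B_{i-1}$ with conditional probability at most $|B_{i-1}|H\epsilon$. This yields

$$\mathbb E\sum_s y_\pi(s)^k\le(k-1)!\,(\ell H\epsilon)^{k-1}\le\frac{(k\ell H\epsilon)^k}{\epsilon}.$$

Since $\epsilon^{-1/k}\le e$ and $\ell\le2Hk$, Jensen's inequality gives $\mathbb E\max_s y_\pi(s)\le2e\,k^2H^2\epsilon$. Adding $\epsilon$ proves the claim. ∎

## D Proof of Theorem 3.4

Here and in Supplementary E we use the elementary inequality

$$\mathbb E\,e^Y\le e^{\mathbb EY+\operatorname{Var}Y}\quad\text{whenever }|Y-\mathbb EY|\le1.\tag{6}$$

**A Backward Martingale.** Fix $r$, and write $J=J_r(\sigma)$. First count only the rewards before a time $L$. Put $V_L=0$ and

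$$Q_t(s,a)=(1-\gamma)r(s)+\gamma\sum_{s'}P(s'\mid s,a)V_{t+1}(s'),\qquad V_t(s)=Q_t(s,\pi_t(s)).$$

All these values lie in $[0,1]$. Let $\bar V_t(s)$ and $v_t(s)$ be the mean and variance of $Q_t(s,a)$ for $a\sim\sigma(\cdot\mid s)$. Put $\xi_t(s)=V_t(s)-\bar V_t(s)$ and $x_t(s,a)=x_t(s)\sigma(a\mid s)$. We have

$$\sum_{u,a}x_{t}(u,a)\,\gamma P(s\mid u,a)=x_{t+1}(s).\tag{7}$$

It follows that

$$\sum_s x_t(s)\bar V_t(s)=(1-\gamma)\sum_s x_t(s)r(s)+\sum_s x_{t+1}(s)V_{t+1}(s).$$

Summing over $t$ shows that the truncated value of $\pi$ exceeds that of $\sigma$ by

$$X=\sum_{t<L}\sum_s x_t(s)\,\xi_t(s).$$

Reveal the actions from time $L-1$ down to time $0$, one state at a time. The function $Q_t$ is known before any action at time $t$ is revealed. So the partial sums of $X$ form a martingale, and $\xi_t(s)$ has conditional variance $v_t(s)$.

**The Potential.** While time $t$ is being revealed, let $U(s)$ equal $V_t(s)$ at revealed states and $\bar V_t(s)$ at the others. Define

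$$g(u,a)=(1-\gamma)r(u)+\gamma\sum_sP(s\mid u,a)U(s),\qquad E_t=(1-\gamma)\sum_{0\le j<t}\sum_s x_j(s)r(s)^2.$$

With $x_{-1}=0$ and $E_{-1}=0$, set

$$F=E_{t-1}+\sum_{u,a}x_{t-1}(u,a)\,g(u,a)^2+\sum_{s\text{ unrevealed}}x_t(s)v_t(s)\ \ge\ 0.$$

Before any action at time $t$ is revealed, Jensen's inequality and (7) give

$$F\le E_t+\sum_s x_t(s)\big(\bar V_t(s)^2+v_t(s)\big)=E_t+\sum_{s,a}x_t(s,a)Q_t(s,a)^2.$$

For $t<L-1$, the right side is the value of $F$ once time $t+1$ is fully revealed. For $t=L-1$, it is at most $E_L\le J$. Thus $F$ starts at most at $J$, and does not increase when we pass from one time to the next.

Now reveal one action at $(t,s)$, and abbreviate $x=x_t(s)$, $v=v_t(s)$ and $\xi=\xi_t(s)$. If $s\notin R$, nothing changes. If $s\in R$, then $F$ changes by

$$2b\xi+c\xi^2-xv,$$

where

$$b=\sum_{u,a}x_{t-1}(u,a)\,\gamma P(s\mid u,a)\,g(u,a),\qquad c=\sum_{u,a}x_{t-1}(u,a)\big(\gamma P(s\mid u,a)\big)^2.$$

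Equation (7) and the noise assumption give $0\le b\le x$ and $0\le c\le(1-\eta)x$. So $F$ decreases by at least $\eta xv$ in conditional expectation.

**Variance.** Since $F\ge0$, summing these decreases gives $\mathbb E\sum xv\le J/\eta$. Hence $\mathbb EX=0$ and

$$\mathbb EX^2=\mathbb E\sum x^2v\le\delta J/\eta.\tag{8}$$

**Exponential Moment.** Let $|\lambda|\le\eta/(12\delta)$, and put $\theta=4\lambda^2\delta/\eta$, so that $\theta\le|\lambda|/3$. Consider $\lambda$ times the partial sum of $X$, plus $\theta F$. Its increment $Y$ at one revelation has conditional mean at most $-\theta\eta xv$. Its centered part is

$$(\lambda x+2\theta b)\,\xi+\theta c\,(\xi^2-v).$$

Because $|\xi|\le1$, we have $|\xi^2-v|\le1$ and $\operatorname{Var}(\xi^2)\le v$. The centered part is therefore bounded in absolute value by $(|\lambda|+3\theta)x\le2|\lambda|\delta\le1$. Its variance is at most

$$4\lambda^2x^2v\le\theta\eta xv.$$

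By (6), $e^Y$ has conditional mean at most one. As $F$ starts at most at $J$ and stays nonnegative, $\mathbb E\,e^{\lambda X}\le e^{\theta J}$.

Finally, let $L\to\infty$. Then $X\to J_r(\pi)-J$ boundedly, which gives unbiasedness and (3). Summing (8) over the indicators of single states gives total variance at most $\delta/\eta$. Lemma 2.1 completes the proof. ∎

## E Proof of Theorem 3.5

Let $\pi^\infty$ be the controller obtained by running Algorithm 3 forever and omitting step 1. Every lane has mass at most $\delta$. This holds at time zero by assumption, and splitting and merging preserve it.

**Concentration.** Consider a payoff in $[0,1]$ of either of two kinds:

- a function $r$ of the final state;
- the indicator that the episode is running at a fixed time, in a fixed set of states.

Let $J$ and $J'$ be its expectations under $\sigma$ and under $\pi^\infty$.

At each stage of the construction, the unit of probability mass is divided among lanes, absorbing states and stopped episodes. Give each part a *value*: its expected payoff if $\sigma$ is followed from then on, taking into account any action already drawn. Until the payoff is determined, pieces at the same time and state have the same value.

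For $|\lambda|\le1/(4\delta)$, put $\theta=4\lambda^2\delta\le|\lambda|$ and

$$\psi(w)=\lambda w+\theta w(1-w),\qquad \Phi=\sum_{\text{parts}}\text{mass}\cdot\psi(\text{value}).$$

On $[0,1]$, the function $\psi$ is concave and $2|\lambda|$-Lipschitz. Initially $\Phi\le(\lambda+\theta)J$.

A transition, including the chance of stopping, splits a part while preserving its mean value. By concavity, it cannot increase $\Phi$. Merging leaves $\Phi$ unchanged.

Now draw the action of a lane of mass $y\le\delta$. Its new value has mean equal to its old value, and some variance $v$. The increment of $\Phi$ has mean $-\theta yv$ and variance at most $4\lambda^2y^2v\le\theta yv$. It differs from its mean by at most $2|\lambda|y\le1$.

By (6), $e^\Phi$ is a supermartingale. Stop at the fixed time for the second kind of payoff, and let time tend to infinity for the first. Since $\psi(w)\ge\lambda w$,

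$$\mathbb E\,e^{\lambda(J'-J)}\le e^{4\lambda^2\delta J}.\tag{9}$$

Thus $\pi^\infty$ satisfies (3) with $\Delta=\delta$. Expanding (9) at $\lambda=0$ gives $\mathbb EJ'=J$ and $\operatorname{Var}J'\le8\delta J$. By Lemma 2.1, $\mathbb E\,Z(\pi^\infty)\ge Z(\bar\pi)-4\delta$, and $\pi^\infty$ satisfies (4) with probability at least $1-\delta$.

**Number of Lanes.** For each $t<L$, partition the non-absorbing states into at most $2/\delta$ groups, each of $x_t$-mass at most $2\delta$. Let $y$ be the mass of such a group under $\pi^\infty$ at time $t$. With $\lambda=1/(4\delta)$, inequality (9) gives $\mathbb E\,e^{y/(4\delta)}\le e$.

Put $z=\ln(2L/\delta^2)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every group at every time $t<L$ has mass at most $4\delta(1+z)$.

After merging, at most one lane at each state has mass $\delta/2$ or less. So each state has at most $8(1+z)+1\le M$ lanes. Step 1 therefore interrupts the algorithm with probability at most $\delta$, and $M=O(\log(H/\delta))$.

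**Truncation.** Without interruption, the returned controller $\pi$ agrees with $\pi^\infty$ before time $L$. Then

$$\|d[\pi]-d[\pi^\infty]\|_1\le2\gamma^L\le2\delta.$$

This changes only the constant in (4), which therefore holds for $\pi$ with probability at least $1-2\delta$.

The objective $Z$ takes values in $[0,1]$ and is $1$-Lipschitz in the $\ell_1$ norm of the marginal. Truncation costs at most $2\delta$, and interruption costs at most $\delta$ in expectation. Hence $\mathbb E\,Z(\pi)\ge Z(\bar\pi)-7\delta$. ∎
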